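\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\ty}{\tilde{y}}

\title{Poisson Flow without Flux Tubes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Xu, Liu, Tegmark and Jaakkola that underlies Poisson flow generative models (PFGM): particles drawn uniformly from a large hemisphere and moved against the electric field of the data arrive, in the limit, with the data distribution. We apply the divergence theorem on a spherical cap to two test functions. One shows that almost every particle lands in finite time, and the other identifies the landing distribution. The proof needs no flux tubes, no Jacobian of the flow and no uniqueness theorem for the continuity equation. It covers every compactly supported distribution in every dimension $N$. For data in a ball of radius $R$ and a hemisphere of radius $r$, it bounds the total variation error by $(N+2)R/r$.
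\end{abstract}

\section{Introduction}

Many generative models produce data by moving samples of a simple prior along an ordinary differential equation (ODE). In PFGM~\cite{pfgm}, the data are charges on a hyperplane, the ODE follows their electric field backward, and the prior is uniform on a distant hemisphere. Theorem~1 of~\cite{pfgm} says that this procedure is correct as the radius tends to infinity. However, its proof compares the two ends of an infinitesimal tube of field lines, which presupposes a regular correspondence between the hemisphere and the hyperplane. The hyperplane is exactly where the field can be singular, and some particles may never reach it.

We present a proof that never constructs such a correspondence. The domain of integration is the part of a ball above a fixed height, and the dynamics enters only through a test function. Testing with the \emph{remaining time and distance} shows that particles land. Testing with a function of the \emph{destination} shows where they land.

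The complete argument takes about a page. It recovers the original theorem, which assumes a continuous, compactly supported density and $N\ge3$. With no extra step, it also gives an error bound at finite radius and covers empirical distributions and data on lower-dimensional sets.

\section{Background and Related works}

\textbf{Poisson field}\quad Let $N\ge1$, and let $p$ be a Borel probability measure on $\R^N$ supported in $\{|y|\le R\}$. Write $\tx=(x,z)\in\R^{N+1}$ and $\ty=(y,0)$, and let $S_N$ be the area of the unit sphere in $\R^{N+1}$. As in~\cite[Eq.~(4)]{pfgm}, the Poisson field of $p$ is\footnote{Equivalently, $\E=-\nabla\varphi$, where $\varphi$ vanishes at infinity and solves $\nabla^2\varphi=-p\otimes\delta_0$ in distributions. For $N\ge2$ the Newtonian potential is the only such solution, since the difference of two is harmonic and vanishes at infinity. We use only formula~\eqref{eq:field}.}
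\begin{equation}\label{eq:field}
\E(\tx)=\frac1{S_N}\int\frac{\tx-\ty}{|\tx-\ty|^{N+1}}\,p(dy),
\end{equation}
and the backward ODE is $d\tx/dt=-\E(\tx)$. On $\{z>0\}$, the last component $E_z$ is positive. Differentiation under the integral shows that $\E$ is smooth there with $\nabla\cdot\E=0$, because
\[
\nabla\cdot\frac{w}{|w|^{N+1}}=\frac{N+1}{|w|^{N+1}}-\frac{(N+1)|w|^2}{|w|^{N+3}}=0
\qquad(w\in\R^{N+1}\setminus\{0\}).
\]

\noindent\textbf{Earlier proofs}\quad The proof in~\cite{pfgm} uses a flux tube, a pillbox across the charged hyperplane and far-field asymptotics. The shortest alternative we know is that of PFGM++~\cite[Theorem~3.1]{pfgmpp}. For a $C^1$ density, it checks that $2E_z(\cdot,z)$ solves the continuity equation with $z$ as time, and it places the prior on a distant hyperplane. Shlenskii et al.~\cite{duality} extend this view to an equivalence between flow matching and fields with $E_z>0$. Lee et al.~\cite{btm} prove endpoint and transport theorems for autonomous flows by balancing flux over basins, and they record that the endpoint map is constant along the flow. They assume a smooth base density and a target manifold of codimension at least two, and note that the hemispherical source of PFGM would need a separate argument.

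\medskip
\noindent\textbf{Borrowed ideas}\quad Flux conservation and the use of height as time come from~\cite{pfgm}. Reading $2E_z$ as a smoothed data density appears in~\cite{pfgmpp}. Testing against solutions of a transport equation is the standard duality method for continuity equations~\cite[Section~8.1]{ags}. Controlling the mean length of flow lines by the $L^1$ norm of the field is familiar from flow decompositions~\cite{smirnov,santambrogio}, and the rule that mean transit time equals volume over flux is classical. Our contribution is to combine these ideas into a direct proof for the hemisphere. No result of these works is assumed.

\section{Poisson Flow from a Finite Hemisphere}

We first state the theorem and outline its proof (Section~\ref{sec:main}). We then describe which steps of the earlier arguments it removes (Section~\ref{sec:compare}).

\subsection{Weight the hemisphere by its flux}\label{sec:main}

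Fix $r>R$. Let $H=\{|\tx|=r,\ z>0\}$ be the hemisphere, with outward normal $\n=\tx/r$ and area measure $\sigma$. The uniform distribution $U$ and the \emph{flux measure} $\mu$ on $H$ are
\[
dU=\frac{2\,d\sigma}{S_Nr^N},\qquad d\mu=2\,\E\cdot\n\,d\sigma .
\]
The two are close when $r$ is large, and $\mu$ turns out to be an exact prior at every radius.

\begin{theorem}\label{thm:main}
For $U$-almost every $\tx\in H$, the backward ODE started at $\tx$ reaches the hyperplane $z=0$ in finite time, at a point $(T(\tx),0)$. The map $T$ sends $\mu$ to $p$. The distribution $q_r$ of $T(\tx)$ for $\tx\sim U$ satisfies
\[
\lambda\,p\le q_r\le\lambda^{-1}p,\qquad \lambda=(1-R/r)^{N+2}.
\]
In particular, $|q_r(A)-p(A)|\le(N+2)R/r$ for every Borel set $A$, so $q_r\to p$ in total variation as $r\to\infty$.
\end{theorem}

\begin{proof}[Proof sketch]
Apply the divergence theorem to $u\E$ on the cap $\{|\tx|\le r,\ z\ge\epsilon\}$. First let $u$ be the time plus the distance that a particle needs to descend to height $\epsilon$. Then $\E\cdot\nabla u=1+|\E|$, which is integrable down to $z=0$, so almost every particle lands. Next let $u$ be a function of the point where the particle crosses height $\epsilon$. Then $\E\cdot\nabla u=0$, so under $\mu$ the crossing points have density $2E_z(\cdot,\epsilon)$ on the base of the cap. This tends to $p$ as $\epsilon\to0$. Finally, $\mu$ and $U$ agree up to the factor $\lambda$.
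\end{proof}

The last assertion contains Theorem~1 of~\cite{pfgm}. The complete proof is in Appendix~\ref{app:proof}.

The words ``almost every'' are necessary, even for smooth data. If $p$ is symmetric under $y\mapsto-y$ and vanishes near the origin, then on the $z$-axis the field is vertical and $E_z\le Cz$. The particle started at the pole therefore has $z(t)\ge re^{-Ct}>0$ for all $t$.

\subsection{Comparison with earlier proofs}\label{sec:compare}

\textbf{(1) No tubes or basins.} We integrate over a spherical cap, so the shape of a bundle of field lines never matters. We do not need $T$ to be injective, differentiable or even continuous.

\smallskip
\noindent\textbf{(2) No boundary values of the field.} The cap stays above the charges. The substitution $x=y+\epsilon v$ replaces the pillbox and the reflection argument of~\cite{pfgm}, and it requires no regularity of $p$.

\smallskip
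\noindent\textbf{(3) No evolving density and no flow from infinity.} To deduce the theorem from the continuity equation checked in~\cite{pfgmpp}, one must identify its solution with the law of the particles, show that individual particles land, and transfer the prior from a hyperplane to the hemisphere. Here one identity, Eq.~\eqref{eq:gauss}, serves all three purposes at a fixed radius. The limit $r\to\infty$ then needs only the triangle inequality.

\section{Conclusion}

The correctness of PFGM follows from one integration by parts with two choices of test function. The flux through any hemisphere enclosing the data is an exact prior, and the only error of the ideal sampler comes from replacing it by the uniform distribution. Our analysis concerns the exact field and exact integration. Errors from a learned field or a numerical solver are not addressed.

\appendix
\section{Proofs}\label{app:proof}

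\subsection{Formal Proof of Theorem~\ref{thm:main}}

Besides basic integration theory and the divergence theorem, we use one textbook fact: the flow of a smooth vector field on an open set is smooth on an open domain, and a trajectory continues as long as it stays in a compact subset. We begin by comparing the two priors.

\begin{lemma}\label{lem:flux}
On $H$ we have $\lambda\le d\mu/dU\le\lambda^{-1}$. In particular, $\E\cdot\n>0$.
\end{lemma}

\begin{proof}
By Eq.~\eqref{eq:field},
\[
\frac{d\mu}{dU}=S_Nr^N\,\E\cdot\n=\int\frac{1-\n\cdot\ty/r}{|\n-\ty/r|^{N+1}}\,p(dy).
\]
Both $1-\n\cdot\ty/r$ and $|\n-\ty/r|$ lie between $1-R/r$ and $1+R/r\le(1-R/r)^{-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $B=\{|\tx|\le r,\ z>0\}$. For $0<\epsilon<r$, the compact cap $B_\epsilon=B\cap\{z\ge\epsilon\}$ has top $H_\epsilon=H\cap\{z\ge\epsilon\}$ and base $D_\epsilon\times\{\epsilon\}$, where $D_\epsilon=\{x:|x|^2\le r^2-\epsilon^2\}$. If $u$ is smooth near $B_\epsilon$, then $\nabla\cdot(u\E)=\E\cdot\nabla u$, and the divergence theorem gives
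\begin{equation}\label{eq:gauss}
\int_{H_\epsilon}u\,d\mu=2\int_{D_\epsilon}(uE_z)(x,\epsilon)\,dx+2\int_{B_\epsilon}\E\cdot\nabla u\,d\tx .
\end{equation}

For $\tx=(x,z)$, let $X_s(\tx)$ be the point at height $s$ on the field line through $\tx$. That is, $X_s(\tx)=\Phi_{s-z}(\tx)$, where $\Phi$ is the flow of $\E/E_z$ on $\{z>0\}$. Since $\E\cdot\n>0$ on $H$, a descending field line cannot leave $B$ through $H$, so it stays in $B_\epsilon$ until it reaches height $\epsilon$. Hence $X_s(\tx)$ exists for all $\tx\in B$ and $0<s\le z$, and is smooth near every such pair $(s,\tx)$. Moving $\tx$ along its field line does not change $X_s(\tx)$, so
\begin{equation}\label{eq:const}
(\E\cdot\nabla)X_s=0 .
\end{equation}

\emph{The particles land.} The backward ODE traces the curve $X_s(\tx)$ with $dt=-ds/E_z$ and speed $|\E|$. The time plus the arc length needed to descend to height $\epsilon$ is therefore
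\[
L_\epsilon(\tx)=\int_\epsilon^z\frac{1+|\E|}{E_z}\bigl(X_s(\tx)\bigr)\,ds .
\]
This function vanishes on the base of the cap. By Eq.~\eqref{eq:const}, only the upper limit contributes to its derivative along $\E$, so $\E\cdot\nabla L_\epsilon=1+|\E|$. Taking $u=L_\epsilon$ in Eq.~\eqref{eq:gauss} gives
\[
\int_{H_\epsilon}L_\epsilon\,d\mu=2\int_{B_\epsilon}(1+|\E|)\,d\tx\le2\operatorname{vol}(B)+4r,
\]
because $\int_B|\E|\,d\tx\le S_N^{-1}\int_{|w|\le2r}|w|^{-N}dw=2r$ by Eq.~\eqref{eq:field} and Tonelli's theorem. By monotone convergence, $\lim_{\epsilon\downarrow0}L_\epsilon$ is finite $\mu$-almost everywhere, and thus $U$-almost everywhere by Lemma~\ref{lem:flux}. A curve of finite length has an endpoint. So for almost every $\tx\in H$, the limit $(T(\tx),0)=\lim_{\epsilon\downarrow0}X_\epsilon(\tx)$ exists and is reached in finite time. As a pointwise limit, $T$ is measurable.

\medskip
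\emph{The landing distribution.} Let $g\in C_c^\infty(\R^N)$, and set $g(x,z)=g(x)$. Take $u=g\circ X_\epsilon$ in Eq.~\eqref{eq:gauss}. The volume term vanishes by Eq.~\eqref{eq:const}, and $u=g$ on the base. Inserting Eq.~\eqref{eq:field} and substituting $x=y+\epsilon v$, we obtain
\begin{equation}\label{eq:law}
\int_{H_\epsilon}g(X_\epsilon)\,d\mu=\iint(g\mathbf 1_{D_\epsilon})(y+\epsilon v)\,P(v)\,dv\,p(dy),
\qquad P(v)=\frac{2}{S_N(1+|v|^2)^{\frac{N+1}2}} .
\end{equation}
The Poisson kernel $P$ has integral $(2S_{N-1}/S_N)\int_0^{\pi/2}\sin^{N-1}\!\alpha\,d\alpha=1$, as one sees by setting $|v|=\tan\alpha$. For fixed $v$ and $|y|\le R<r$, the point $y+\epsilon v$ lies in $D_\epsilon$ once $\epsilon$ is small. The measure $\mu$ is finite, so dominated convergence on both sides of Eq.~\eqref{eq:law} gives
\[
\int_H g(T)\,d\mu=\int g\,dp .
\]
Thus $T$ sends $\mu$ to $p$.

Finally, Lemma~\ref{lem:flux} gives $\lambda\mu\le U\le\lambda^{-1}\mu$. Evaluating on $T^{-1}(A)$ yields $\lambda p(A)\le q_r(A)\le\lambda^{-1}p(A)$. Hence $p(A)-q_r(A)\le1-\lambda\le(N+2)R/r$, and the same bound for the complement of $A$ controls $q_r(A)-p(A)$.
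\end{proof}

\end{document}
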